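# Refitting the Black Box of a Hybrid Interpretable Model: Rates, Limits, and Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid interpretable model answers some inputs with a transparent predictor and passes the rest to a black box. The black box is usually reachable only through a weighted `fit` routine, so it cannot be optimized jointly with the gate. We ask how much of the accuracy of joint training can be recovered by calling this routine $T$ times and combining the answers. Suppose some hybrid model has error at most $\eta$, of which at most $\sigma\le 1/4$ is made by its transparent part. We prove that for every $T$ the minimax excess error is, up to universal constants,

$$
\sigma+\min_{1\le j\le T}\left\{\frac{j-1}{T-j+1}\,\eta+\Big(\frac{\sigma^j}{T}\Big)^{1/(j+1)}\right\}.
$$

This is of order $\sigma+\sqrt{\sigma/T}$ when $\eta$ is unrestricted, and of order $\eta^{T/(T+1)}$ when only $\eta$ is bounded. As $T$ grows, the minimax excess tends to exactly $\sigma$: in the worst case, the errors of the transparent part are paid twice. The upper bounds are attained by an explicit algorithm, VetoBoost. The lower bounds hold for rule lists with two conditions per rule, even with an exact trainer, any sample size, and any fixed number of parallel fits per round.

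## 1 Introduction

Hybrid interpretable models (Wang, 2019; Pan et al., 2020) reserve an opaque model for the inputs that a few readable rules do not cover. Their two parts depend on each other. Which rules are best depends on where the black box is accurate, and which black box is best depends on the inputs that the rules leave to it.

Ferry, Laberge and Aïvodji (2023) classify training methods by how they break this circle. *Post-black-box* methods train the black box first. *Pre-black-box* methods choose the rules first and then specialize the black box by reweighting the data. Both are *black-box agnostic*: they use the complex model only through `fit` and `predict`. *End-to-end* training would give the best pair, but those authors observe that it would give up agnosticism, and they leave it for future work.

Between one fit and joint optimization lies another option. One can fit the black box several times, adapt the weights each time, and combine the results. This raises a quantitative question: **what is each additional fit worth?**

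Existing theory does not answer it. Schwartz et al. (2026) bound the loss of a tree-building procedure when the black box is fixed. Charusaie et al. (2022) compare one staged procedure with joint training in learning to defer. Multi-group learners (Tosh and Hsu, 2022) compete with the best black box on every region, but they optimize jointly over regions and hypotheses. Implementing that step directly with `fit` takes one call per candidate gate. To our knowledge, the trade-off between refits and accuracy has not been determined before. Our contributions are the following.

- We determine the minimax excess error over end-to-end training, up to universal constants, as a function of $T$, $\eta$ and $\sigma$ (Theorem 1).
- We find its exact limit as $T\to\infty$ (Theorem 2), and the number of refits needed to come within a constant factor of that limit (Corollary 3).
- We give an algorithm that attains the bounds with one reweighted fit per round.
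- We show that, in the worst case, neither parallel fits nor relabeling improves the rate.

## 2 The Price of Black-Box Agnosticism: a Theoretical Analysis

This section formalizes training with a budget of refits and states the main results. Proofs are in the appendices.

### 2.1 Definitions

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, and let $\mathcal L(f)=\mathbb P[f(x)\ne y]$. Let $\mathcal H_c$ be a finite class of complex classifiers. Let $\mathcal R$ be a finite family of *interpretable parts* $r=(\Omega_r,h_r)$, each made of a gate $\Omega_r\subseteq\mathcal X$ and a classifier $h_r$. Requirements on sparsity or transparency can be built into $\mathcal R$.

For any classifier $f$, the hybrid model $\langle f,r\rangle$ predicts $h_r$ on $\Omega_r$ and $f$ elsewhere. The *transparent error* of $r$ is

$$
\mathcal L_s(r)=\mathbb P[x\in\Omega_r,\ h_r(x)\ne y].
$$

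A pair $(h^\star,r^\star)\in\mathcal H_c\times\mathcal R$ is an *$(\eta,\sigma)$-comparator* if $\mathcal L(\langle h^\star,r^\star\rangle)\le\eta$ and $\mathcal L_s(r^\star)\le\sigma$.

The routine `fit` receives a label and a nonnegative weight for each training input. It returns a member of $\mathcal H_c$ of minimum weighted error. A *problem* consists of $\mathcal X,\mathcal D,\mathcal R,\mathcal H_c$ and such a routine.

A *$T$-round learner* may be randomized and has unlimited computing power. It works as follows.

1. It receives $\mathcal X$, $\mathcal R$ and a bound $K\ge|\mathcal H_c||\mathcal R|$. It draws $M(K)$ i.i.d. examples, where $M$ is a function of its choice.
2. In each of $T$ rounds it submits at most $Q$ calls to `fit`, with any labels and weights. It then receives the answers and may evaluate them anywhere. The constant $Q$ is its own choice but does not depend on the problem.
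3. It outputs $\langle f,r\rangle$, where $r\in\mathcal R$ and $f$ is any classifier.

The opaque part $f$ may thus be an ensemble, which costs nothing in transparency. We define

$$
\mathrm{Price}_T(\eta,\sigma)=\inf_{\text{learners}}\ \sup\ \Big(\mathbb E\,\mathcal L(\langle f,r\rangle)-\mathcal L(\langle h^\star,r^\star\rangle)\Big),
$$

where the supremum is over problems and their $(\eta,\sigma)$-comparators. Joint empirical risk minimization over $\mathcal H_c\times\mathcal R$ has excess error $O(\sqrt{\log K/M})$, which vanishes with enough data. The price therefore isolates the cost of reaching $\mathcal H_c$ only through `fit`.

### 2.2 The Value of $T$ Refits

Throughout, $0<\sigma\le1/4$ and $\sigma\le\eta\le1$. For $j\in[T]=\{1,\dots,T\}$, put

$$
A_j=\frac{j-1}{T-j+1}\,\eta,\qquad B_j=\Big(\frac{\sigma^j}{T}\Big)^{1/(j+1)},\qquad \Delta_T(\eta,\sigma)=\sigma+\min_{j\in[T]}(A_j+B_j).
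$$

**Theorem 1.** *For every $T\ge1$,*

$$
\tfrac1{37}\,\Delta_T(\eta,\sigma)\ \le\ \mathrm{Price}_T(\eta,\sigma)\ \le\ 18\,\Delta_T(\eta,\sigma).
$$

*Excess error $18\Delta_T+\epsilon$ is attained with one call per round, the true labels, and $\mathrm{poly}(T,1/\sigma,1/\epsilon)\log(2K)$ examples.*

**Theorem 2.** *For all integers $m,T\ge1$,*

$$
\sigma\ \le\ \mathrm{Price}_{mT}(\eta,\sigma)\ \le\ \sigma+\frac{\sigma}{m}+2\sqrt{\frac{\sigma}{T}}.
$$

*In particular, $\mathrm{Price}_T(\eta,\sigma)\to\sigma$ as $T\to\infty$.*

The difficulty is that $h^\star$ may be wrong on the whole of its gate, which the learner does not know. The routine `fit` may then prefer a model that makes as many mistakes in places that no gate covers.

The index $j$ is the number of fits that must contradict a base prediction before the learner may overturn it. Raising $j$ filters out those spurious mistakes, whose cost is $B_j$. It also discards real corrections that only a few fits find, whose cost is $A_j$.

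These results have limitations. They are worst-case over $\mathcal R$, and the hard instances use long rule lists. A family with $|\mathcal R|\le Q$ can simply be enumerated. Searches over $\mathcal R$ are not charged, although they can be NP-hard. The algorithm's parameters are tuned to $\eta$ and $\sigma$, and the constants in Theorem 1 are not optimized.

### 2.3 Choosing the Number of Refits

We write $\asymp$ for equality up to universal constants.

**Corollary 3.**

*(a) If $\eta\ge\min\{1,\sqrt{\sigma T}\}$, then $\mathrm{Price}_T(\eta,\sigma)\asymp\sigma+\sqrt{\sigma/T}$.*

*(b) For $\eta\le1/4$ and all $T$, $\mathrm{Price}_T(\eta,\eta)\asymp\eta^{T/(T+1)}$.*

*(c) Let $T^\star=(\eta/\sigma)\log_2(2/\eta)$. If $T\ge2T^\star$, then $\Delta_T\le4\sigma$. If $\Delta_T\le C\sigma$ with $C\ge2$, then $T\ge T^\star/(3C^2)$.*

The transparent error never exceeds the total error, so (b) is the case where only the total error is bounded.

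### 2.4 Takeaways

1. Refitting pays most on nearly noiseless tasks, where successive fits give errors of order $\eta^{1/2},\eta^{2/3},\eta^{3/4},\dots$ On noisy tasks, the term above the floor shrinks only as $1/\sqrt T$.
2. The gains level off after about $(\eta/\sigma)\log(2/\eta)$ rounds.
3. No problem-independent budget of fits matches end-to-end training. The best multiplicative guarantee tends to exactly $2$.
4. The rate depends on sequential rounds. Fitting a fixed-size grid of weightings in parallel does not improve it.

## 3 Refitting the Black Box: Taxonomy and Related Methods

We now place existing methods in this model and credit the ideas on which our proofs build.

### 3.1 One Round: the Post-black-box and Pre-black-box Paradigms

Both paradigms can have constant error when a perfect hybrid exists. Take two equally likely points, both labeled $0$. Let $h_i$ err only on point $i$, and let $r_i$ cover only point $i$ and predict $0$. Then $\langle h_i,r_i\rangle$ is perfect, while $\langle h_i,r_{3-i}\rangle$ has error $1/2$.

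A Pre-black-box method must choose between $r_1$ and $r_2$ without knowing whether $\mathcal H_c$ is $\{h_1\}$ or $\{h_2\}$. Its expected error is at least $1/4$ in one of these cases. A Post-black-box method fails when $\mathcal R=\{r_1\}$, $\mathcal H_c=\{h_1,h_2\}$ and point $1$ is slightly heavier, since the unweighted fit then returns $h_2$ on large samples.

### 3.2 Several Rounds: Alternation and Boosting

Heile et al. (2026) alternate between fitting a tree and refitting a reweighted fallback model. Their training loop has the form of a $T$-round learner.

Our algorithm is closer to boosting. Its first stage is the Prepend, or ListUpdate, procedure (Tosh and Hsu, 2022; Globus-Harris et al., 2022), applied to $\mathcal R$ alone. Potentials defined backward from a known horizon come from boost-by-majority (Freund, 1995; Schapire, 2001). Capped weights come from noise-tolerant boosting (Domingo and Watanabe, 2000; Kalai and Kanade, 2009). The factor $2$ is related to the optimal density of hard-core measures (Holenstein, 2005; Casacuberta et al., 2025). Our addition is a veto step, with weights designed for it, that bounds the weight on every candidate gate in terms of its transparent error.

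The lower bound uses heavily biased labels, as in Kalai and Servedio (2005). It also uses ordered families of decoy hypotheses, as in lower bounds for parallel boosting (Karbasi and Larsen, 2023; Lyu et al., 2024). A weak learner may choose among many valid answers, whereas `fit` must return an exact minimizer. Lemma 6 is what lets us control its answers.

## 4 VetoBoost: Learning Hybrid Models with a Budget of Refits

VetoBoost has parameters $j\in[T]$, $\kappa\ge1$ and $\delta>0$. Put $k=T-j+1$. Hats denote quantities computed on the training sample.

### 4.1 Building a Base Classifier

Start with $g\equiv0$. While some $r\in\mathcal R$ has $\widehat{\mathcal L}(\langle g,r\rangle)<\widehat{\mathcal L}(g)-\delta$, replace $g$ by $\langle g,r\rangle$. This *prepending* takes at most $1/\delta$ steps and makes no call to `fit`. When it stops,

$$
\widehat{\mathbb P}[x\in\Omega_r,\ g(x)\ne y]\le\widehat{\mathcal L}_s(r)+\delta\qquad\text{for all }r\in\mathcal R.\tag{1}
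$$

Let $S_-$ be the set of training examples on which $g$ errs, and let $S_+$ be the rest.

### 4.2 Refitting with Vetoes

Define functions from $\mathbb Z$ to $[0,1]$ by backward recursion on $t$:

$$
\psi_T(s)=\mathbb 1[s>T(j-1)],\qquad w_t(s)=\frac1T\sum_{u=1}^T\psi_t(s+u),\qquad \psi_{t-1}=\max\{\psi_t,\ w_t/\kappa\}.
$$

The algorithm keeps an integer score $s(x)$, initially zero, that measures the evidence against $g(x)$. Round $t=1,\dots,T$ has three steps.

**Veto.** While some $r\in\mathcal R$ satisfies

$$
\widehat{\mathbb E}\big[\mathbb 1_{S_+\cap\Omega_r}\,\psi_{t-1}(s(x))\big]>\widehat{\mathbb P}[S_-\cap\Omega_r]+\delta,\tag{2}
$$

subtract $1$ from $s$ on $\Omega_r$.

**Fit.** Call `fit` with the true labels, weight $1$ on $S_-$, and weight $w_t(s(x))$ on $S_+$. Let $h_t$ be the answer.

**Vote.** Add $T$ to $s$ wherever $h_t\ne g$.

After round $T$, let $f_\zeta$ be the classifier that disagrees with $g$ exactly where $s\ge\zeta$. Let $f$ minimize the training error among the $f_\zeta$ with $\zeta\in\{T(j-1)+1,\dots,T^2\}$.

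To state the guarantee, put $\phi_t(s)=\frac1T\sum_{u\le s}\psi_t(u)$. This sum has finitely many nonzero terms.

**Proposition 4.** *For any base classifier $g$, this stage makes at most $T(\phi_0(0)+T)/\delta$ vetoes. Simultaneously for all $(h^\star,r^\star)\in\mathcal H_c\times\mathcal R$,*

$$
k\,\widehat{\mathcal L}(f)\le\phi_0(0)+T\big(c+(1+\kappa)b+\kappa\delta\big),
$$

*where $b=\widehat{\mathbb P}[S_-\cap\Omega_{r^\star}]$ and $c=\widehat{\mathbb P}[x\notin\Omega_{r^\star},\,h^\star(x)\ne y]$.*

### 4.3 Choosing the Interpretable Part

Finally, output $\langle f,r\rangle$ for the $r\in\mathcal R$ that minimizes its training error. This is an ordinary Post-black-box step.

The analysis bounds the error of $\langle f,r^\star\rangle$ itself. The last step may therefore impose any constraint that $r^\star$ satisfies, and the same $T$ fits serve every transparency level.

## 5 Conclusion

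We determined, up to constants, how close a black-box-agnostic method can come to end-to-end training with $T$ refits, and we found the exact gap that remains as $T$ grows. The study is theoretical, and we have not evaluated VetoBoost empirically. Two questions remain open: the sharp constants at finite $T$, and the number of fits needed to go below the floor $\sigma$ for short rule lists over a fixed pool of rules.

## Appendix A. Proof of Proposition 4

Consider the potential

$$
\Phi_t(s)=\widehat{\mathbb E}\Big[\mathbb 1_{S_-}\big(t-s(x)/T\big)+\mathbb 1_{S_+}\,\phi_t(s(x))\Big].
$$

Initially $\Phi_0\le\phi_0(0)$. After $t$ votes we have $s\le tT$, so $\Phi_t\ge0$.

**Vetoes.** Since $\phi_{t-1}(s)-\phi_{t-1}(s-1)=\psi_{t-1}(s)/T$, condition (2) shows that each veto in round $t$ lowers $\Phi_{t-1}$ by more than $\delta/T$.

**Votes.** Compare $\Phi_t$ after the vote with $\Phi_{t-1}$ just before it. On $S_-$, the integrand rises by $1$ if $h_t$ errs and is unchanged otherwise. On $S_+$, we use $\phi_t\le\phi_{t-1}$ and $\phi_t(s+T)=\phi_t(s)+w_t(s)$. There the integrand rises by at most $w_t(s)$ if $h_t$ errs and does not rise otherwise.

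The potential therefore rises by at most the weighted training error of $h_t$, averaged over the sample. This is at most $1$, which gives the bound on the number of vetoes.

The weighted error of $h_t$ is also at most that of $h^\star$. Outside $\Omega_{r^\star}$ the latter is at most $c$, because all weights are at most $1$. Inside $\Omega_{r^\star}$ it is at most the total weight there. Since $w_t\le\kappa\psi_{t-1}$ and (2) fails for $r^\star$, that weight is at most $b+\kappa(b+\delta)$. Hence

$$
\Phi_T\le\phi_0(0)+T\big(c+(1+\kappa)b+\kappa\delta\big).
$$

**Thresholding.** There are $kT$ thresholds. An example in $S_-$ is misclassified for at most $T^2-s(x)$ of them. An example in $S_+$ is misclassified for exactly $(s(x)-T(j-1))_+=T\phi_T(s(x))$ of them. The average training error over thresholds is thus at most $\Phi_T/k$. ∎

## Appendix B. Proof of the Upper Bounds in Theorems 1 and 2

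**Lemma 5.** *Let $q=6k/T$. Then $\phi_0(0)\le q\sum_{i=j}^T(q/\kappa)^i$. If $j=1$ and $\kappa>1$, then also $\phi_0(0)\le1/(\kappa-1)$.*

*Proof.* Let $\Sigma_i$ be a sum of $i$ independent uniform elements of $[T]$. Backward induction on $t$ gives

$$
\psi_t(s)\le\sum_{i=0}^{T-t}\kappa^{-i}\,\mathbb P[s+\Sigma_i>T(j-1)].
$$

Indeed, this bound on $\psi_t$ bounds $w_t/\kappa$ by the same sum taken over $1\le i\le T-t+1$. Set $t=0$ and sum over $s\le0$. The terms with $i<j$ vanish, so

$$
\phi_0(0)\le\sum_{i=j}^T\kappa^{-i}\,\mathbb E(\Sigma_i/T-j+1)_+.
$$

Write the summands of $\Sigma_i$ as $T-\lfloor TV_l\rfloor$, with $V_l$ independent and uniform on $[0,1)$. With $a=i-j+2$, and since $i\le T$, we have $\Sigma_i/T-j+1\le a-\sum_lV_l$. Integrating over the whole positive orthant gives

$$
\mathbb E\Big(a-\sum_{l\le i}V_l\Big)_+\le\frac{a^{i+1}}{(i+1)!}\le\Big(\frac{ea}{i+1}\Big)^{i+1}\le q^{i+1}.
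$$

The last step uses $a/(i+1)\le(k+1)/(T+1)\le2k/T$. This proves the first claim.

For $j=1$, let $\bar\psi(s)=\kappa^{\lceil s/T\rceil-1}$. This function is nondecreasing, dominates $\psi_T$, and satisfies $\bar\psi(s+T)=\kappa\bar\psi(s)$. By induction it dominates every $\psi_t$. Hence $\phi_0(0)\le\sum_{i\ge1}\kappa^{-i}$. ∎

Fix an $(\eta,\sigma)$-comparator. Let $\hat\sigma=\widehat{\mathcal L}_s(r^\star)$ and $\hat\eta=c+\hat\sigma$. Then $\mathbb E\hat\sigma\le\sigma$, and $\mathbb E\hat\eta\le\eta$ is the comparator's error. We will use the identity

$$
(\sigma/B_j)^j=TB_j.\tag{3}
$$

### B.1 Theorem 1

Let $j$ minimize $A_j+B_j$. Set $\Lambda=\max\{2,B_j/\sigma\}$ and $\kappa=\max\{1,q\Lambda\}$. Lemma 5 gives $\phi_0(0)\le2q\Lambda^{-j}\le6$. With (3), we obtain

$$
\frac{\phi_0(0)}k\le12B_j,\qquad \frac{T\kappa}k\,\sigma\le\frac Tk\,\sigma+6\Lambda\sigma\le13\sigma+A_j+6B_j.
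$$

By (1), $b\le\hat\sigma+\delta$. Proposition 4 then bounds the training error of the output:

$$
\widehat{\mathcal L}(\langle f,r\rangle)\le\widehat{\mathcal L}(\langle f,r^\star\rangle)\le\hat\sigma+\widehat{\mathcal L}(f)\le\hat\sigma+\frac Tk(\hat\eta+\kappa\hat\sigma)+\frac{\phi_0(0)}k+3T\kappa\delta.
$$

In expectation this exceeds the comparator's error by at most $14\sigma+2A_j+18B_j+3T\kappa\delta$.

The output is determined by $T$ members of $\mathcal H_c$, a list of $O(T^2/\delta)$ members of $\mathcal R$, and a threshold. It thus lies in a sample-independent class $\mathcal F$ with $\ln|\mathcal F|=O(T^2\delta^{-1}\log(2K))$. The standard finite-class bound is

$$
\mathbb E\max_{F\in\mathcal F}\big(\mathcal L(F)-\widehat{\mathcal L}(F)\big)\le\sqrt{\ln|\mathcal F|/(2M)}.
$$

Take $\delta=\epsilon/(6T\kappa)$, and take $M$ large enough that this bound is at most $\epsilon/2$. Since $\kappa\le6\max\{2,\sigma^{-1/2}\}$, the sample size is as claimed. ∎

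### B.2 Theorem 2

Take $j=1$ and $\kappa=1+1/\sqrt{\sigma T}$. Let $g_0$ be the base classifier of Section 4.1. For $i=1,\dots,m$, run Section 4.2 with base $g_{i-1}$, then apply prepending to the result to obtain $g_i$. Output the pair $\langle g_i,r\rangle$ of least training error. This uses $mT$ fits.

Let $b_i=\widehat{\mathbb P}[x\in\Omega_{r^\star},\,g_i(x)\ne y]$, so that $b_i\le\hat\sigma+\delta$. Prepending does not increase the training error. Proposition 4 and Lemma 5 therefore give

$$
\widehat{\mathcal L}(\langle g_i,r^\star\rangle)=\widehat{\mathcal L}(g_i)-b_i+\hat\sigma\le\hat\eta+2b_{i-1}-b_i+(\kappa-1)\hat\sigma+\frac1{(\kappa-1)T}+2\kappa\delta.
$$

Moreover,

$$
\sum_{i=1}^m(2b_{i-1}-b_i)\le b_0+\sum_{i=0}^{m-1}b_i\le(m+1)(\hat\sigma+\delta).
$$

Average over $i$ and take expectations. The expected training error exceeds the comparator's error by at most $\sigma+\sigma/m+2\sqrt{\sigma/T}+O(\kappa\delta)$. The counting argument of B.1 again makes the generalization gap arbitrarily small. Let $\delta\to0$.

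Together with the lower bound in C.2, this gives the limit, because the price is nonincreasing in the number of rounds. ∎

## Appendix C. Proof of the Lower Bounds in Theorems 1 and 2

### C.1 Controlling an Exact Trainer

**Lemma 6.** *Let $D,m$ be positive integers with $6D^2m\le L$. Let $G_1,\dots,G_L$ be independent, finitely supported, mean-zero variables, each taking every one of its values with probability at least $1/D$. With probability at least $1-2e^{-m^2/(2L)}$, every $I\subseteq[L]$ with $|I|\le m$ has a superset $I'$ with $|I'|\le7D^2m$ and $\sum_{l\notin I'}G_l\le0$.*

*Proof.* Let $a_l$ be the largest possible value of $|G_l|$, and reorder so that $a_1\ge a_2\ge\cdots$. Put $m'=6D^2m$ and $a=a_{m'}$.

Each $G_l$ has a value at most $-a_l/D$. This is clear if it takes the value $-a_l$. Otherwise it takes the value $a_l$, and $\mathbb E(-G_l)_+=\mathbb E(G_l)_+\ge a_l/D$.

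The number of $l\le m'$ with $G_l\le-a/D$ thus has mean at least $6Dm$. By Chernoff's bound it is at least $3Dm$, except with probability $e^{-6Dm/8}\le e^{-m^2/(2L)}$. By Hoeffding's inequality, $\sum_{l>m'}G_l\le am$, except with probability $e^{-m^2/(2L)}$.

Suppose both events hold, and take $I'=I\cup\{l\le m':G_l>0\}$. The remaining indices $l\le m'$ contribute at most $-(3Dm-m)a/D\le-2am$. The remaining indices $l>m'$ contribute at most $am+a|I|\le2am$. ∎

Fix $j\in[T]$, an integer $N\ge2$ and $p\in(0,1/2]$. Put $\nu=1/N$ and $\tau=j/T$. Consider the following *voting experiment*.

- The label $y$ equals $1$ with probability $p$.
- If $y=0$, then $J=[T]$. If $y=1$, then $J$ is a uniform $j$-subset of $[T]$.
- Each index $t\in[T]$ is independently *corrupted* with probability $\nu$.
- The binary vote $v_t$ equals $y$ if and only if $t\in J$ and $t$ is not corrupted.

Let $e^\circ$ be the Bayes error of predicting $y$ from $(v_1,\dots,v_T)$. Let

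$$
e^\star=p\nu+p(1-\nu)(1-\tau)=p-p\tau(1-\nu).
$$

**Lemma 7.** *If $p\nu<\sigma$ and $e^\star<\eta$, then $\mathrm{Price}_T(\eta,\sigma)\ge e^\circ-e^\star$.*

*Proof.* Fix a learner with $Q$ calls per round. We build a random problem from large integers $L$ and $n$.

**The data.** Let the inputs be uniform on $\mathcal X=[L]\times[N]\times[n]$. The first coordinate of $x$ is its *block*, and the second is written $u_{T+1}(x)$. Each $x$ independently receives a hidden *record* $(y(x),J(x),u_1(x),\dots,u_T(x))$. Here $(y,J)$ is drawn as in the experiment, and $u_1,\dots,u_T$ are independent and uniform on $[N]$. The label of $x$ is $y(x)$.

**The rules.** For each $(c_l)\in[N]^L$, the family $\mathcal R$ contains the list of $L$ rules "if block $=l$ and $u_{T+1}=c_l$, then predict $0$".

**The black boxes.** A *pattern* $(i,a,c)\in[T+1]\times[T]\times[N]$ predicts correctly at $x$ if and only if $a\in J(x)$ and $u_i(x)\ne c$. A *code* assigns one pattern to each block, and so defines a classifier.

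Independently for each block $l$, draw a uniform permutation $\pi_l$ of $[T]$ and independent uniform values $c_{l,1},\dots,c_{l,T+1}\in[N]$. Set $\pi_l(T+1)=\pi_l(T)$. For $i\in[T+1]$, let $\theta_i$ be the code with pattern $(i,\pi_l(i),c_{l,i})$ on block $l$. Let $v_i$ be its classifier.

Put $D=(TN)^2$, $d_{T+1}=\lceil L^{2/3}\rceil$ and $d_t=7D^2d_{t+1}$. Then $d_1=o(L)$, and we take $L$ large enough that $d_1\le L$. For $t\le T$, let $\mathcal H_t$ consist of the codes that differ from $\theta_t$ on at most $d_t$ blocks. Let $\mathcal H_{T+1}=\{\theta_{T+1}\}$.

The class $\mathcal H_c$ consists of the classifiers of all these codes. The routine `fit` breaks ties by the smallest family index, and then lexicographically on codes. We may give the learner $K=((T+1)TN^2)^L$, so its sample size $M$ does not depend on $n$.

**The comparator.** Take $h^\star=v_{T+1}$, and let $r^\star$ be the list given by $(c_{l,T+1})_l$. This hybrid is correct on every negative point. It is correct on a positive point $x$ of block $l$ exactly when $x\notin\Omega_{r^\star}$ and $\pi_l(T)\in J(x)$. As $n\to\infty$, its transparent and total errors converge in probability to $p\nu$ and $e^\star$.

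**Step 1: round $t$ reveals only the first $t$ families.** In the *ordered run*, answer the calls of round $t$ by minimizing over $\mathcal H_1\cup\dots\cup\mathcal H_t$ only. In that run, the calls of round $t$ are determined by the records, the sample, the learner's coins and $\theta_1,\dots,\theta_{t-1}$. Condition on all of these, and fix one such call and an index $i>t$.

Let $G_l$ be the weighted error of $v_t$ on block $l$ minus that of $v_i$. It is a function of $(\pi_l(t),c_{l,t},\pi_l(i),c_{l,i})$. These tuples are independent across blocks, and each is uniform on a set of size at most $D$.

Both $(\pi_l(t),c_{l,t})$ and $(\pi_l(i),c_{l,i})$ are uniform on $\big([T]\setminus\{\pi_l(1),\dots,\pi_l(t-1)\}\big)\times[N]$. At each $x$, the predictions $v_t(x)$ and $v_i(x)$ therefore have the same law. Hence $\mathbb EG_l=0$, whatever labels and weights the call uses.

Apply Lemma 6 with $m=d_{t+1}$, and suppose its conclusion holds. Any $h\in\mathcal H_i$ differs from $\theta_i$ on a set $I$ of at most $m$ blocks. The code that equals $h$ on $I'$ and $\theta_t$ elsewhere belongs to $\mathcal H_t$. Its weighted error minus that of $h$ is $\sum_{l\notin I'}G_l\le0$.

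If this holds for all rounds, calls and indices $i$, the ordered answers are exactly those of `fit`. By a union bound, the true run equals the ordered run except with probability $2QT^2e^{-L^{1/3}/2}$.

**Step 2: at a test point, the learner sees only the votes.** Draw a fresh uniform $x$. The *censored run* is the ordered run with one change: an answer from $\mathcal H_t$ is shown to the learner with its value at $x$ replaced by $v_t(x)$.

Suppose $x$ is not a training input, which fails with probability at most $M/n$. The code selected for a given call then does not involve the record of $x$. The censored run therefore depends on that record only through $(v_1(x),\dots,v_T(x))$. Condition on $x$, the codes $\theta_i$, the other records, the training inputs and the coins. Then $(y(x),v_1(x),\dots,v_T(x))$ follows the voting experiment. So the censored output errs at $x$ with probability at least $e^\circ$.

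The censored and ordered runs coincide unless some answer of the ordered run departs from its $\theta_t$ on the block of $x$. The ordered run is independent of the choice of $x$, so this has probability at most $TQd_1/L$.

**Conclusion.** Averaged over the random problem, the learner's error is at least

$$
e^\circ-2QT^2e^{-L^{1/3}/2}-TQd_1/L-M/n.
$$

Let $n\to\infty$ and then $L\to\infty$. With probability tending to one, $(h^\star,r^\star)$ is an $(\eta,\sigma)$-comparator. Some realization therefore has such a comparator and expected excess error at least $e^\circ-e^\star-o(1)$. ∎

### C.2 Theorem 2

Take $j=T$, $N=2$ and $p<2\sigma\le1/2$. The votes are independent of $y$, so $e^\circ=p$. Also $e^\star=p\nu=p/2<\sigma$. Lemma 7 gives a price of at least $p/2$. Letting $p\uparrow2\sigma$ yields $\mathrm{Price}_T\ge\sigma$ for every $T$. ∎

### C.3 Theorem 1

Set $A_{T+1}=\infty$. We first show that

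$$
\mathrm{Price}_T\ge\min\{B_j/32,\ A_{j+1}/4\}\qquad\text{for every }j\in[T].\tag{4}
$$

Let $\Lambda=B_j/\sigma$. If $\Lambda\le8$, then (4) follows from C.2. Otherwise take

$$
N=\Big\lceil\frac{T\Lambda}{8j}\Big\rceil\ge2,\qquad p=\min\Big\{\frac{TB_j}{16j},\ \frac{\eta}{2(1-\tau)}\Big\},
$$

where the second entry is infinite if $j=T$. Then $\rho=T\nu/j$ satisfies $4/\Lambda\le\rho\le8/\Lambda<1$. Also $p\nu\le\sigma/2$ and $e^\star<\sigma/2+\eta/2\le\eta$.

Let $0\le m\le j$. Using $\binom Tm\ge(T/j)^m$, the inequality $1-\nu\ge4^{-\nu}$ for $\nu\le1/2$, and (3), we get

$$
\binom Tm\nu^m(1-\nu)^{T-m}\ge\rho^m4^{-\rho j}\ge(\rho/4)^j\ge\Lambda^{-j}=TB_j\ge2p.
$$

In particular $p\le1/2$. When $y=1$, at most $j$ votes equal $1$, and the votes are exchangeable. So for every vote vector $v$ with $m\le j$ ones,

$$
\mathbb P[y=1,v]\le p\Big/\binom Tm\le\tfrac12\nu^m(1-\nu)^{T-m}\le\mathbb P[y=0,v].
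$$

Always predicting $0$ is therefore Bayes optimal, and $e^\circ=p$. Lemma 7 gives

$$
\mathrm{Price}_T\ge p\tau(1-\nu)\ge p\tau/2=\min\{B_j/32,\ A_{j+1}/4\},
$$

which is (4).

Now let $j$ be the least index with $B_j/32\le A_{j+1}/4$. By (4), $B_j\le32\,\mathrm{Price}_T$. We also have $A_j\le4\,\mathrm{Price}_T$: either $j=1$ and $A_j=0$, or this follows from (4) at index $j-1$. Adding $\sigma\le\mathrm{Price}_T$ gives $\Delta_T\le37\,\mathrm{Price}_T$. ∎

## Appendix D. Proof of Corollary 3

By Theorem 1 it suffices to estimate $\Delta_T$. Note that $B_j=\sigma(T\sigma)^{-1/(j+1)}$.

**(a)** The choice $j=1$ gives $\Delta_T\le\sigma+\sqrt{\sigma/T}$. If $\sigma T\ge1$, this is at most $2\sigma\le2\Delta_T$. Otherwise every $j\ge2$ has $A_j\ge\eta/T\ge\sqrt{\sigma/T}$, so $j=1$ is optimal.

**(b)** Let $\lambda=\eta^{-1/(T+1)}\ge1$, so that the claimed rate is $\lambda\eta$. Every $j$ satisfies

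$$
\max\{\eta,B_j\}\ge\eta(T\eta)^{-1/(T+1)}\ge\lambda\eta/2.
$$

For the upper bound, take $k=\lceil T/(2\lambda)\rceil$ and $j=T+1-k$. Then $A_j\le2\lambda\eta$. Since $k-1\le T/(2\lambda)$ and $j+1\ge T/2$,

$$
B_j\le\eta\,\lambda^{1+(k-1)/(j+1)}\le\eta\,\lambda^{1+1/\lambda}\le2\lambda\eta.
$$

Hence $\Delta_T\le5\lambda\eta$.

**(c)** Let $\ell=\log_2(2/\eta)\ge1$. If $T\ge2T^\star$, take $j=\lfloor\ell\rfloor\le T/2$. Then $A_j\le2\ell\eta/T\le\sigma$. Since $T\sigma\ge\eta$, also $B_j\le\sigma\eta^{-1/\ell}\le2\sigma$.

Conversely, suppose $\Delta_T\le C\sigma$. The minimizing $j$ satisfies $T\sigma\ge(j-1)\eta/C$ and $T\sigma\ge C^{-(j+1)}$. If $(j-1)\log_2C\ge\ell/2$, the first inequality gives $T\sigma\ge\eta\ell/(2C^2)$. Otherwise the second gives $T\sigma\ge C^{-2}2^{-\ell/2}\ge\eta\ell/(3C^2)$, because $\eta\ell=2\ell\,2^{-\ell}\le3\cdot2^{-\ell/2}$. ∎
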